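# A short proof of second order convergence for the Petrov–Galerkin Crank–Nicolson scheme in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\mathcal O(k^2+h^2)$ error estimate of Meidner and Vexler for the postprocessed cG(1)cG(1) discretization of a box-constrained optimal control problem for the heat equation. As in their work, the domain is a convex polygon or polyhedron, the control has finitely many time-dependent components, the data satisfy regularity and compatibility conditions, and neighboring time steps are of comparable size. After one integration in time, the errors in the state and in the adjoint state are bounded by the same coercivity inequality. The kinks of the optimal control are treated by writing it as a difference of convex functions. The proof needs neither the original assumption on the active sets nor global quasi-uniformity of the time grid.

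**Key words.** optimal control, heat equation, control constraints, Crank–Nicolson scheme, postprocessing, error estimates

**AMS subject classifications.** 49M25, 65M15, 65M60, 35K20

## 1. Introduction

This paper concerns the a priori error analysis of a Crank–Nicolson discretization of a parabolic optimal control problem with pointwise bounds on the control. In time, the state is continuous and piecewise linear and the test functions are piecewise constant. This is the cG(1) method; see [2]. In space, conforming finite elements of lowest order are used.

We study the problem

$$
\text{Minimize } J(q,u)=\frac12\int_0^T\!\!\int_\Omega (u-\hat u)^2\,dx\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt, \tag{1.1a}
$$

where the state $u$ and the control $q=(q_i)_{i=1}^D$ are coupled by

$$
\partial_tu-\Delta u=f+Gq\ \text{ in }(0,T)\times\Omega,\qquad u=0\ \text{ on }(0,T)\times\partial\Omega,\qquad u(0)=u_0, \tag{1.1b}
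$$

and the control obeys

$$
q_i^a\le q_i(t)\le q_i^b\qquad\text{for } i=1,\dots,D\text{ and almost all }t\in(0,T). \tag{1.1c}
$$

The discrete adjoint state and the discrete optimal control are piecewise constant in time, so in general they are only first order accurate. Meidner and Vexler [13, Theorem 6.2] showed that a postprocessed control $\tilde q_{kh}$ nevertheless approximates the optimal control $\bar q$ with

$$
\|\bar q-\tilde q_{kh}\|_{L^2(0,T;\mathbb R^D)}=\mathcal O(k^2+h^2), \tag{1.2}
$$

where $k$ and $h$ are the temporal and spatial mesh sizes. Besides regularity of the data, they assume that the time grid is quasi-uniform and that the time intervals containing a switch between active and inactive constraints have total length $\mathcal O(k)$. Their proof passes through a semidiscrete control problem and comprises twenty lemmas and corollaries.

This analysis was carried over to nonsmooth domains in [8]. Problems without control constraints are treated in [1]. Von Daniels, Hinze, and Vierling [5] exchange the trial and test spaces. For the resulting, different scheme they prove second order convergence of the time-discrete control with no assumption on the active sets, using several lemmas of [13]. A recent space-time analysis of the cG(1) method for the heat equation itself is given in [12].

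Our contribution is a direct proof of (1.2) for the scheme of [13]; see Theorem 6.1. We keep the setting of that paper: a convex polygonal or polyhedral domain, data satisfying Assumption 1 below, shape-regular spatial meshes, and bounded ratios of neighboring time steps. The assumption on the active sets and the quasi-uniformity of the time grid are dropped. The proof consists of six short lemmas and rests on two observations.

1. After one integration in time, the state and adjoint equations are governed by a single bilinear form, which is coercive in $L^2((0,T)\times\Omega)$. Each fully discrete error is then bounded by one test. No semidiscrete problem, no auxiliary dual problem, and no $L^\infty$ bound in time for the discrete adjoint state is needed.
2. In these bounds, the control error appears through the $L^1$ norm of its interval means. For the midpoint interpolant of $\bar q$, this norm is a sum of midpoint quadrature errors. Each component of $\bar q$ is a difference of convex Lipschitz functions, so the sum telescopes to $\mathcal O(k^2)$, however often the constraints switch.

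Several ingredients are known. The postprocessing and the comparison with the midpoint interpolant of $\bar q$ are due to Meyer and Rösch [14], and we use them as in [13]. Time-integrated test functions are familiar from Baker's work on the wave equation [3]. The coercivity inequality itself is used for stability in [13, Lemma 4.4], [5, Lemma 4.1], and [12, Lemma 4.1]. The reduction to interval means of the state error has a counterpart in [5, Lemma 4.9]. That differences of convex functions are preserved by taking maxima is classical; see [10], and [15] for related results on functions of bounded Hessian. In the control of ordinary differential equations, bounded variation of $\partial_t\bar q$ is a known hypothesis for second order convergence [6]. No result of these papers is used without proof. We rely only on the textbook facts (2.1)–(2.4) and (3.3).

Sections 2 and 3 describe the continuous and the discrete problem. Section 4 contains the stability estimates, and section 5 the error estimates for the two equations and for the interpolation operators. The main result is stated and proved in section 6.

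## 2. Continuous problem

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a bounded convex polygon or polyhedron. We set $I=(0,T)$, $V=H_0^1(\Omega)$, $H=L^2(\Omega)$, and $Q=L^2(I,\mathbb R^D)$. Inner products and norms are written

- $(\cdot,\cdot)$ and $\|\cdot\|$ in $H$,
- $(\cdot,\cdot)_I$ and $\|\cdot\|_I$ in $L^2(I,H)$,
- $\langle\cdot,\cdot\rangle_I$ and $|\cdot|_I$ in $Q$,

and likewise on subintervals of $I$. Integration in time is denoted by

$$
(Kv)(t):=\int_0^tv(s)\,ds .
$$

The control operator is $Gq=\sum_{i=1}^Dq_ig_i$ with given $g_i\in V$, and $G^*\colon H\to\mathbb R^D$ is its adjoint. We fix $\alpha>0$ and real bounds $q_i^a<q_i^b$. The set of all $q\in Q$ satisfying (1.1c) is denoted by $Q_{\rm ad}$. The orthogonal projection onto it is

$$
P_{Q_{\rm ad}}(w)_i(t)=\max\bigl(q_i^a,\min(q_i^b,w_i(t))\bigr).
$$

**Assumption 1.** *The data satisfy $f,\hat u\in H^1(I,H)$ and $f(0),\ \hat u(T),\ u_0,\ \Delta u_0\in V$.*

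This is Assumption 1 of [13], and it is in force throughout.

We recall three standard facts. First, since $\Omega$ is convex, every $v\in V$ with $\Delta v\in H$ belongs to $H^2(\Omega)$, and

$$
\|v\|_{H^2(\Omega)}\le C\|\Delta v\|; \tag{2.1}
$$

see [9]. Second, for $g\in L^2(I,H)$ and $v_0\in V$, the problem $\partial_tv-\Delta v=g$, $v(0)=v_0$, has a unique solution $v\in H^1(I,H)\cap L^2(I,H^2(\Omega)\cap V)\cap C(\bar I,V)$, and

$$
\|v\|_{H^1(I,H)}+\|\Delta v\|_I+\max_{t\in\bar I}\|\nabla v(t)\|\le C\{\|g\|_I+\|\nabla v_0\|\}; \tag{2.2}
$$

see [7, section 7.1] together with (2.1). Third, problem (1.1) has a unique solution $(\bar q,\bar u)$; see [11]. With the adjoint state $\bar z$ given by

$$
-\partial_t\bar z-\Delta\bar z=\bar u-\hat u,\qquad \bar z|_{I\times\partial\Omega}=0,\qquad \bar z(T)=0, \tag{2.3}
$$

it is characterized by

$$
\bar q=P_{Q_{\rm ad}}(\bar w),\qquad \bar w:=-\alpha^{-1}G^*\bar z. \tag{2.4}
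$$

All estimates are expressed in terms of

$$
N:=\|f\|_{H^1(I,H)}+\|\hat u\|_{H^1(I,H)}+\|\nabla f(0)\|+\|\nabla\hat u(T)\|+\|\nabla\Delta u_0\|+|\bar q|_I .
$$

By (2.1) and Poincaré's inequality, $\|u_0\|_{H^2(\Omega)}\le CN$. The generic constant $C$ depends only on $\Omega$, $T$, $\alpha$, $G$, and the constants in (3.1) and (3.3) below.

**Proposition 2.1.** *The functions $\bar u$ and $\bar z$ belong to $H^2(I,H)\cap H^1(I,H^2(\Omega)\cap V)$, with norms bounded by $CN$. Moreover,*

$$
\|\bar w\|_{H^2(I,\mathbb R^D)}+\|\bar q\|_{H^1(I,\mathbb R^D)}\le CN .
$$

*Proof.* Suppose that the data in (2.2) also satisfy $g\in H^1(I,H)$ and $g(0),\Delta v_0\in V$. Let $\dot v$ be the solution with right-hand side $\partial_tg$ and initial value $g(0)+\Delta v_0$. Integrating its equation in time shows that $v=v_0+K\dot v$. Hence (2.2) for $\dot v$ bounds $v$ in $H^2(I,H)\cap H^1(I,H^2(\Omega)\cap V)$.

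By (2.2), the norm of $\bar u$ in $H^1(I,H)\cap C(\bar I,V)$ is at most $CN$. The preceding argument, with time reversed, therefore applies to (2.3) and gives the bounds for $\bar z$ and $\bar w$. From (2.4) we obtain $|\partial_t\bar q|\le|\partial_t\bar w|$ almost everywhere, which gives the bound for $\bar q$. Thus $f+G\bar q\in H^1(I,H)$, and its initial value lies in $V$ because $g_i\in V$. The same argument now applies to $\bar u$. ∎

## 3. Discretization

### 3.1. Discretization in time

Let $0=t_0<t_1<\dots<t_M=T$ with $M\ge2$. The interval $I_m=(t_{m-1},t_m]$ has length $k_m$ and midpoint $t_m^*$, and $k=\max_mk_m$. Our only condition on the time grid is

$$
\kappa^{-1}\le k_m/k_{m+1}\le\kappa\qquad\text{for } m=1,\dots,M-1, \tag{3.1}
$$

with a fixed $\kappa\ge1$. The interval mean and the midpoint interpolant are

$$
P_kv|_{I_m}:=\frac1{k_m}\int_{I_m}v\,dt,\qquad \Pi_kv|_{I_m}:=v(t_m^*). \tag{3.2}
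$$

Thus $P_k$ is the $L^2$ projection onto functions that are piecewise constant in time. It commutes with operators acting in space.

The postprocessing uses the continuous function $\pi_kv$ which agrees with $v$ at $t_1^*,\dots,t_M^*$ and is affine between consecutive midpoints, as well as on $[0,t_2^*]$ and $[t_{M-1}^*,T]$. Note that $\pi_k\Pi_k=\pi_k$.

### 3.2. Discretization in space

Let $V_h\subset V$ be the space of continuous (bi-/tri-)linear finite elements on a shape-regular mesh of maximal cell diameter $h$. We write $P_h$ for the $L^2$ projection onto $V_h$. The Ritz projection $R_h\colon V\to V_h$ is defined by $(\nabla(v-R_hv),\nabla\chi)=0$ for all $\chi\in V_h$. The only property of $V_h$ that we need is the standard estimate

$$
\|v-R_hv\|\le Ch^2\|\Delta v\|\qquad\forall v\in H^2(\Omega)\cap V; \tag{3.3}
$$

see [4, 16].

Let $X_{kh}$ consist of the continuous, piecewise affine functions of time with values in $V_h$, and let $\tilde X_{kh}$ consist of the piecewise constant ones. Set

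$$
B(\varphi,\psi):=(\partial_t\varphi,\psi)_I+(\nabla\varphi,\nabla\psi)_I .
$$

For $q\in Q$, the discrete state $u_{kh}(q)\in X_{kh}$ and the discrete adjoint state $z_{kh}(q)\in\tilde X_{kh}$ are defined by

$$
B(u_{kh}(q),\psi)=(f+Gq,\psi)_I\quad\forall\psi\in\tilde X_{kh},\qquad u_{kh}(q)(0)=P_hu_0, \tag{3.4}
$$

$$
B(\varphi,z_{kh}(q))=(\varphi,u_{kh}(q)-\hat u)_I\quad\forall\varphi\in X_{kh}\text{ with }\varphi(0)=0. \tag{3.5}
$$

The operator $K$ maps $\tilde X_{kh}$ bijectively onto the test space of (3.5). Both equations are therefore square linear systems, and they are uniquely solvable by (4.1) below.

*Remark 3.1.* These are equations (3.14) and (3.18) of [13]. There, piecewise constant functions carry an extra value at $t=0$. In the state equation it enforces $u_{kh}(0)=P_hu_0$. In the adjoint equation it is determined by the test functions with $\varphi(0)\neq0$, and it affects neither $z_{kh}$ on $(0,T]$ nor the postprocessed control.

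### 3.3. The discrete control problem

The discrete optimal control $\bar q_{kh}$ is the unique minimizer of the strongly convex functional $q\mapsto J(q,u_{kh}(q))$ on $Q_{\rm ad}$. By (3.4) and (3.5), the gradient of this functional is $\alpha q+G^*z_{kh}(q)$. Consequently,

$$
\bar q_{kh}=P_{Q_{\rm ad}}(w_{kh}(\bar q_{kh})),\qquad w_{kh}(q):=-\alpha^{-1}G^*z_{kh}(q). \tag{3.6}
$$

## 4. Stability estimates

The first lemma collects the properties of $K$ on which the analysis is based.

**Lemma 4.1.** *For $v\in L^2(I,V)$,*

$$
B(Kv,v)\ge\|v\|_I^2. \tag{4.1}
$$

*For $v,y\in L^2(I,H)$, we have $\|Kv\|_I\le T\|v\|_I$ and*

$$
|(Kv,y-P_ky)_I|=|(v,K(y-P_ky))_I|\le k\|v\|_I\|y-P_ky\|_I. \tag{4.2}
$$

*For $y\in H^1(I,H)$,*

$$
\|y-P_ky\|_I\le k\|\partial_ty\|_I. \tag{4.3}
$$

*Proof.* Since $\partial_tKv=v$ and $Kv(0)=0$, we have $B(Kv,v)=\|v\|_I^2+\frac12\|\nabla Kv(T)\|^2$. The function $K(y-P_ky)$ vanishes at every node $t_m$, so integration by parts gives the equality in (4.2). The remaining bounds are Poincaré's inequality on $I$ or on each $I_m$, for a function that vanishes at an endpoint or has mean zero. ∎

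We also need a first order bound for the oscillation of the discrete state within the time intervals.

**Lemma 4.2.** *For every $q\in Q$,*

$$
\|u_{kh}(q)-P_ku_{kh}(q)\|_I\le C(k+h^2)(N+|q|_I).
$$

*Proof.* Write $u_{kh}(q)=v+d$, where $v\in X_{kh}$ solves (3.4) with the initial value $R_hu_0$ in place of $P_hu_0$.

(i) We have $v=R_hu_0+K\partial_tv$, and $B(R_hu_0,\psi)=-(\Delta u_0,\psi)_I$ for $\psi\in\tilde X_{kh}$. Hence

$$
B(K\partial_tv,\partial_tv)=(f+Gq+\Delta u_0,\partial_tv)_I .
$$

By (4.1), $\|\partial_tv\|_I\le C(N+|q|_I)$. By (4.3), $\|v-P_kv\|_I\le Ck(N+|q|_I)$.

(ii) The function $d$ satisfies $B(d,\psi)=0$ for all $\psi\in\tilde X_{kh}$. Choosing $\psi=P_kd$ on $I_m$ and $\psi=0$ elsewhere gives

$$
\tfrac12\|d(t_m)\|^2-\tfrac12\|d(t_{m-1})\|^2=-\|\nabla P_kd\|_{I_m}^2\le0 .
$$

Since $d$ is piecewise affine, it follows that $\|d(t)\|\le\|d(0)\|=\|P_h(u_0-R_hu_0)\|\le Ch^2N$ for all $t$. Thus $\|d-P_kd\|_I\le\|d\|_I\le Ch^2N$. ∎

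## 5. Analysis of the discretization error

### 5.1. State and adjoint equations

We compare $\bar u$ and $\bar z$ with the discrete solutions belonging to an arbitrary control $q\in Q$. The distance of $q$ from $\bar q$ is measured by

$$
\rho(q):=\int_I|P_k(\bar q-q)|\,dt .
$$

**Lemma 5.1.** *For every $q\in Q$,*

$$
\|P_k(\bar u-u_{kh}(q))\|_I\le C\{(k^2+h^2)N+\rho(q)\}.
$$

*Proof.* Put $u_{kh}=u_{kh}(q)$ and $\xi=P_k(R_h\bar u-u_{kh})\in\tilde X_{kh}$. We average the equation for $\bar u$ over each $I_m$ and subtract (3.4). By the definition of $R_h$, this yields

$$
(P_k\partial_t\bar u-\partial_tu_{kh},\chi)+(\nabla\xi,\nabla\chi)=(GP_k(\bar q-q),\chi)\qquad\forall\chi\in V_h
$$

almost everywhere in $I$. Now integrate from $0$ to $t$. The initial values cancel, because $(u_0-P_hu_0,\chi)=0$. At every time $t$ we obtain

$$
(\bar u-u_{kh},\chi)+(\nabla K\xi,\nabla\chi)=\bigl(K(\partial_t\bar u-P_k\partial_t\bar u)+GKP_k(\bar q-q),\chi\bigr).
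$$

Choose $\chi=\xi(t)$ and integrate over $I$. Since $(R_h\bar u-u_{kh},\xi)_I=\|\xi\|_I^2$, the result is

$$
B(K\xi,\xi)=\bigl(R_h\bar u-\bar u+K(\partial_t\bar u-P_k\partial_t\bar u)+GKP_k(\bar q-q),\ \xi\bigr)_I .
$$

We have $|KP_k(\bar q-q)(t)|\le\rho(q)$ for all $t$. Hence Lemma 4.1 and (3.3) give

$$
\|\xi\|_I\le Ch^2\|\Delta\bar u\|_I+k^2\|\partial_t^2\bar u\|_I+C\rho(q).
$$

The claim follows from $P_k(\bar u-u_{kh})=\xi+P_k(\bar u-R_h\bar u)$, (3.3), and Proposition 2.1. ∎

The same inequality (4.1) yields supercloseness for the adjoint state.

**Lemma 5.2.** *For every $q\in Q$,*

$$
\|P_k\bar z-z_{kh}(q)\|_I\le C\{(k^2+h^2)(N+|q|_I)+\rho(q)\}.
$$

*Proof.* Put $u_{kh}=u_{kh}(q)$ and $\zeta=P_kR_h\bar z-z_{kh}(q)\in\tilde X_{kh}$. Then $K\zeta$ is an admissible test function in (3.5). Since $K\zeta(0)=0$ and $\bar z(T)=0$, integration by parts in (2.3) gives $B(K\zeta,\bar z)=(K\zeta,\bar u-\hat u)_I$. Subtracting (3.5), we get

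$$
B(K\zeta,\bar z-z_{kh}(q))=(K\zeta,\bar u-u_{kh})_I .
$$

Because $\zeta$ is piecewise constant and $K\zeta$ takes values in $V_h$, we also have

$$
\begin{aligned}
B(K\zeta,P_kR_h\bar z-\bar z)&=(\zeta,R_h\bar z-\bar z)_I+(\nabla K\zeta,\nabla(P_k\bar z-\bar z))_I\\
&=(\zeta,R_h\bar z-\bar z)_I+(K\zeta,\Delta\bar z-P_k\Delta\bar z)_I .
\end{aligned}
$$

With $y:=\Delta\bar z+\bar u-u_{kh}$, the sum of the two identities reads

$$
B(K\zeta,\zeta)=(\zeta,R_h\bar z-\bar z)_I+(K\zeta,P_k(\bar u-u_{kh}))_I+(K\zeta,y-P_ky)_I .
$$

Lemma 4.1 and (3.3) now imply

$$
\|\zeta\|_I\le Ch^2\|\Delta\bar z\|_I+T\|P_k(\bar u-u_{kh})\|_I+k\|y-P_ky\|_I .
$$

The middle term is bounded by Lemma 5.1. For the last term, (4.3), Proposition 2.1, and Lemma 4.2 give

$$
\|y-P_ky\|_I\le k\|\partial_t(\Delta\bar z+\bar u)\|_I+\|u_{kh}-P_ku_{kh}\|_I\le C(k+h^2)(N+|q|_I).
$$

Since $k\le T$ and $\|P_k(\bar z-R_h\bar z)\|_I\le Ch^2N$, the claim follows. ∎

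### 5.2. Interpolation in time

The next lemma is standard; cf. [13, Lemma 5.6]. It is the only place where (3.1) is used.

**Lemma 5.3.** *For piecewise constant $v\in Q$ and for $w\in H^2(I,\mathbb R^D)$,*

$$
|\pi_kv|_I\le C|v|_I,\qquad |w-\pi_kw|_I+|P_kw-\Pi_kw|_I\le Ck^2|\partial_t^2w|_I .
$$

*Proof.* Let $\omega_m$ be the union of $I_m$ and its neighbors. For $t\in I_m$ and any $v$, we have $\pi_kv(t)=(1-\lambda)v(t_j^*)+\lambda v(t_{j+1}^*)$ with $t_j^*,t_{j+1}^*\in\omega_m$ and $-1\le\lambda\le2$. Hence

$$
\sup_{I_m}|\pi_kv|\le3\sup_{\omega_m}|v| .
$$

If $v$ is piecewise constant, this and (3.1) give $|\pi_kv|_{I_m}^2\le9\kappa|v|_{\omega_m}^2$.

The operators $\mathrm{id}-\pi_k$ and $P_k-\Pi_k$ annihilate affine functions. On $I_m$ we may therefore replace $w$ by its difference $r$ from the first order Taylor polynomial at $t_m^*$. It satisfies $\sup_{\omega_m}|r|\le(3k)^{3/2}|\partial_t^2w|_{\omega_m}$, so

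$$
|w-\pi_kw|_{I_m}+|P_kw-\Pi_kw|_{I_m}\le 6k^{1/2}\sup_{\omega_m}|r|\le Ck^2|\partial_t^2w|_{\omega_m}.
$$

Each point lies in at most three of the sets $\omega_m$. Summing the squared local bounds proves both claims. ∎

In the $L^1$ norm, the estimate for $P_k-\Pi_k$ survives the projection onto $Q_{\rm ad}$. This replaces the assumption on the active sets.

**Lemma 5.4.** *For $w\in H^2(I,\mathbb R^D)$ and $q=P_{Q_{\rm ad}}(w)$,*

$$
\int_I|P_kq-\Pi_kq|\,dt\le Ck^2\|w\|_{H^2(I,\mathbb R^D)} .
$$

*Proof.* We argue componentwise, so let $D=1$.

(i) Let $\phi$ be convex on $\bar I$ with Lipschitz constant $L$, and set $\delta_m=\phi'(t_m-)-\phi'(t_{m-1}+)$. Since $\phi'$ is nondecreasing, we have $\sum_m\delta_m\le2L$ and

$$
0\le\phi(t_m^*+s)-2\phi(t_m^*)+\phi(t_m^*-s)\le s\,\delta_m\qquad\text{for }0\le s\le k_m/2 .
$$

Integration in $s$ gives $0\le\int_{I_m}(\phi-\phi(t_m^*))\,dt\le k_m^2\delta_m/8$. Summing over $m$, we find

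$$
\int_I|P_k\phi-\Pi_k\phi|\,dt\le Lk^2/4 .
$$

(ii) Let $c=KK|\partial_t^2w|$. Both $c$ and $c+w$ have nonnegative second derivatives, and both have Lipschitz constant at most $L=C\|w\|_{H^2(I)}$. Moreover,

$$
q=q^a+(w-q^a)^+-(w-q^b)^+=q^a+\max(c,\,c+w-q^a)-\max(c,\,c+w-q^b).
$$

The two maxima are convex with Lipschitz constant at most $L$, so (i) applies to each of them. ∎

## 6. Error analysis for the optimal control problem

We can now prove (1.2), together with the dependence of the bound on the data.

**Theorem 6.1.** *In the setting of sections 2 and 3, let Assumption 1 and the grid condition (3.1) hold. Let $\bar q$ be the optimal control of (1.1), let $\bar q_{kh}$ be the discrete optimal control, and set*

$$
\tilde q_{kh}:=P_{Q_{\rm ad}}\bigl(-\alpha^{-1}\pi_kG^*z_{kh}(\bar q_{kh})\bigr). \tag{6.1}
$$

*Then*

$$
|\bar q-\tilde q_{kh}|_I\le C(k^2+h^2)N,
$$

*where $C$ depends only on $\Omega$, $T$, $\alpha$, $G$, $\kappa$, and the shape regularity of the spatial mesh.*

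*Proof.* Let $p:=\Pi_k\bar q$. Since $P_{Q_{\rm ad}}$ acts pointwise, (2.4) gives $p=P_{Q_{\rm ad}}(\Pi_k\bar w)$.

(i) *Consistency.* Lemma 5.4 and Proposition 2.1 give $\rho(p)\le Ck^2N$ and $|p|_I\le CN$. For every $q\in Q$, we therefore have

$$
\rho(q)\le Ck^2N+\sqrt T\,|p-q|_I,\qquad |q|_I\le CN+|p-q|_I .
$$

We insert these bounds into Lemma 5.2 and apply $-\alpha^{-1}G^*$. Lemma 5.3 allows us to replace $P_k\bar w$ by $\Pi_k\bar w$. As $k\le T$ and $h\le\operatorname{diam}\Omega$, we obtain

$$
|\Pi_k\bar w-w_{kh}(q)|_I\le C\{(k^2+h^2)N+|p-q|_I\}\qquad\forall q\in Q. \tag{6.2}
$$

(ii) *Monotonicity.* Let $e=p-\bar q_{kh}$ and $d=u_{kh}(p)-u_{kh}(\bar q_{kh})$. Since $d(0)=0$, equations (3.4) and (3.5) give

$$
\bigl(Ge,z_{kh}(p)-z_{kh}(\bar q_{kh})\bigr)_I=B\bigl(d,z_{kh}(p)-z_{kh}(\bar q_{kh})\bigr)=\|d\|_I^2\ge0 .
$$

In other words, $\langle w_{kh}(p)-w_{kh}(\bar q_{kh}),e\rangle_I\le0$. The projection onto a closed convex set satisfies

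$$
|P_{Q_{\rm ad}}(v)-P_{Q_{\rm ad}}(w)|_I^2\le\langle v-w,\,P_{Q_{\rm ad}}(v)-P_{Q_{\rm ad}}(w)\rangle_I .
$$

With $v=\Pi_k\bar w$ and $w=w_{kh}(\bar q_{kh})$, this and (3.6) yield

$$
|e|_I^2\le\langle\Pi_k\bar w-w_{kh}(\bar q_{kh}),e\rangle_I\le\langle\Pi_k\bar w-w_{kh}(p),e\rangle_I .
$$

Hence (6.2) with $q=p$ gives $|e|_I\le C(k^2+h^2)N$. Using (6.2) again, now with $q=\bar q_{kh}$, we conclude that

$$
|\Pi_k\bar w-w_{kh}(\bar q_{kh})|_I\le C(k^2+h^2)N. \tag{6.3}
$$

(iii) *Postprocessing.* The projection $P_{Q_{\rm ad}}$ is nonexpansive, and $\pi_k\Pi_k=\pi_k$. Therefore

$$
|\bar q-\tilde q_{kh}|_I\le|\bar w-\pi_kw_{kh}(\bar q_{kh})|_I\le|\bar w-\pi_k\bar w|_I+\bigl|\pi_k\bigl(\Pi_k\bar w-w_{kh}(\bar q_{kh})\bigr)\bigr|_I .
$$

By Lemma 5.3, Proposition 2.1, and (6.3), the right-hand side is at most $C(k^2+h^2)N$. ∎

*Remark 6.2.* Theorem 6.1 contains [13, Theorem 6.2]. It also covers problems that violate the assumption on the active sets made there. For an example, let $D=1$, $q^a=0$, and $q^b=1$, and let $g_1$ be a Dirichlet eigenfunction of $-\Delta$ with $\|g_1\|=1$. Put

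$$
\bar w(t)=(T-t)^5\sin\frac1{T-t},\qquad \bar z=-\alpha\bar wg_1,\qquad \bar q=P_{Q_{\rm ad}}(\bar w),\qquad \bar u=0 .
$$

These functions solve the optimality system for the data $u_0=0$, $f=-G\bar q$, and $\hat u=\partial_t\bar z+\Delta\bar z$, which satisfy Assumption 1. The lower bound becomes active infinitely often. On uniform grids, the number of intervals containing a switch is therefore unbounded as $k\to0$, and their total length is not $\mathcal O(k)$.

## References

[1] T. Apel and T. G. Flaig, *Crank–Nicolson schemes for optimal control problems with evolution equations*, SIAM J. Numer. Anal., 50 (2012), pp. 1484–1512.

[2] A. K. Aziz and P. Monk, *Continuous finite elements in space and time for the heat equation*, Math. Comp., 52 (1989), pp. 255–274.

[3] G. A. Baker, *Error estimates for finite element methods for second order hyperbolic equations*, SIAM J. Numer. Anal., 13 (1976), pp. 564–576.

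[4] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, Classics Appl. Math. 40, SIAM, Philadelphia, 2002.

[5] N. von Daniels, M. Hinze, and M. Vierling, *Crank–Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems*, SIAM J. Control Optim., 53 (2015), pp. 1182–1198; arXiv:1403.3010.

[6] A. L. Dontchev, W. W. Hager, and V. M. Veliov, *Second-order Runge–Kutta approximations in control constrained optimal control*, SIAM J. Numer. Anal., 38 (2000), pp. 202–226.

[7] L. C. Evans, *Partial Differential Equations*, Grad. Stud. Math. 19, AMS, Providence, RI, 2002.

[8] T. G. Flaig, D. Meidner, and B. Vexler, *Petrov–Galerkin Crank–Nicolson scheme for parabolic optimal control problems on nonsmooth domains*, in Trends in PDE Constrained Optimization, Internat. Ser. Numer. Math., Springer, Cham, 2014, pp. 421–435.

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

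[10] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math., 9 (1959), pp. 707–713.

[11] J.-L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations*, Grundlehren Math. Wiss. 170, Springer, Berlin, 1971.

[12] R. Löscher, M. Reichelt, and O. Steinbach, *Space-time tensor-product finite element methods for parabolic problems*, preprint, arXiv:2607.19107, 2026.

[13] D. Meidner and B. Vexler, *A priori error analysis of the Petrov–Galerkin Crank–Nicolson scheme for parabolic optimal control problems*, SIAM J. Control Optim., 49 (2011), pp. 2183–2211.

[14] C. Meyer and A. Rösch, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim., 43 (2004), pp. 970–985.

[15] G. Savaré and F. Tomarelli, *Superposition and chain rule for bounded Hessian functions*, Adv. Math., 140 (1998), pp. 237–281.

[16] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, Springer Ser. Comput. Math. 25, Springer, Berlin, 2006.
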